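# Optimality of ℓ₁-Minimization in All Symmetric Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let Φ be an $n\times N$ Bernoulli matrix with $N\ge Cn$, let $L:=\log(eN/n)$, and let $\bar x$ minimize the $\ell_1$ norm among the solutions of $\Phi z=\Phi x$. We prove that for each $x\in\mathbb R^N$ and $1\le r\le an/L$,
$$\|x-\bar x\|_\infty\le C\sqrt{\frac{\log N}{n}}\;\sigma_r(x)$$
with probability at least $1-1/N-Cne^{-cn/L}$. Here $\sigma_r(x)$ is the error of best $r$-term approximation in $\ell_2$. We also prove lower bounds for arbitrary nonadaptive random linear encoders and arbitrary decoders. It follows that $\ell_1$-minimization, followed by one thresholding step computed from the data, is minimax optimal on the unit ball of every symmetric $q$-norm, $0<q\le1$, for errors measured in every symmetric norm. Precisely, for fixed $\alpha>0$ and large $N$, it matches within a constant factor any method with $m\le N^{1-\alpha}$ measurements, using $O(m+\log N\log\log N)$ measurements. The constants depend only on $\alpha$ and $q$. We also determine, up to constants, the number of measurements needed for instance-optimality in probability of order $k$ in a symmetric norm $X$. It is $D_X(k)\log N$ for an explicit quantity $D_X(k)$, provided $D_X(k)\le N^{1-\alpha}$ and $N$ is large.

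## 1 Introduction

In compressed sensing a signal $x\in\mathbb R^N$ is observed only through a few linear measurements. By a *pair with $m$ measurements* we mean a random $m\times N$ matrix $A(\omega)$ together with a jointly measurable decoder $\Delta(\omega):\mathbb R^m\to\mathbb R^N$. Let $\Sigma_k$ be the set of vectors with at most $k$ nonzero entries, and let $\sigma_k(x)_X$ be the distance from $x$ to $\Sigma_k$ in a norm $X$. The pair is *instance-optimal in probability* of order $k$ in $X$, with constant $C_0$, if for each $x$
$$\|x-\Delta(Ax)\|_X\le C_0\,\sigma_k(x)_X \tag{1.1}$$
holds with probability at least $3/4$.

Cohen, Dahmen and DeVore [6] showed that for $X=\ell_2$ this is possible with $O(k\log(eN/k))$ measurements. Wojtaszczyk [23] obtained it for Gaussian matrices with the $\ell_1$-minimization decoder
$$\bar x\in\operatorname*{argmin}_{\Phi z=\Phi x}\|z\|_1. \tag{1.2}$$
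DeVore, Petrova and Wojtaszczyk [8] did the same for Bernoulli and other symmetric subgaussian matrices.

These theorems control the Euclidean length of $x-\bar x$. They allow the whole error to sit in one coordinate. They also leave open whether a pair designed for another norm, or for a particular class of signals, could do much better. The aim of this paper is to settle both points for symmetric (that is, rearrangement invariant) norms and classes.

We first show that the error is spread out. Suppose that Φ is an $n\times N$ Bernoulli matrix, $N\ge Cn$ and $1\le r\le an/\log(eN/n)$. With the probability stated in the abstract, every set $S$ of $s$ indices satisfies
$$\|(x-\bar x)_S\|_2\le C\sqrt{\frac{s\log(eN/s)}{n}}\;\sigma_r(x)_{\ell_2} \tag{1.3}$$
(Theorem 3.1). When $n\ge Cr\log N$, thresholding $\bar x$ at a level computed from the data then gives a vector $x^\sharp$ with
$$|x_j-x_j^\sharp|\le\min\{|x_j|,\ C\sigma_r(x)_{\ell_2}/\sqrt r\},\qquad j=1,\dots,N. \tag{1.4}$$

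Our main result, Theorem 5.2, is that (1.4) is optimal for all symmetric classes and error norms at once. Let $r\le N^{1-\alpha}$ and let $N$ be large. Take the unit ball of any symmetric $q$-norm as the class of signals, and measure the error in any symmetric norm. Then no pair with at most $cr\log N$ measurements improves on the worst case of (1.4) by more than a constant factor. The constants depend only on $\alpha$ and $q$. The competing pair may be designed for the class and the norm, while $x^\sharp$ uses no knowledge of either.

The same tools determine the cost of (1.1). Let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. For a symmetric norm $X$ put
$$D_X(k):=\max\{\|x\|_2^2:\ \|x\|_\infty\le1,\ \|x\|_X\le\|\mathbf 1_k\|_X\}. \tag{1.5}$$
If $C_0>1$, $D_X(k)\le N^{1-\alpha}$ and $N$ is large, the least number of measurements for (1.1) is $D_X(k)\log N$, up to factors depending only on $\alpha$ and $C_0$ (Theorems 5.4 and 6.1). It is attained by keeping the $k$ largest entries of $\bar x$. The matrix may be Gaussian, or Bernoulli when $D_X(k)\ge\log\log N$.

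Let us describe the closest earlier work. The case $s=1$ of (1.3) has the form of the guarantee of CountSketch [5], which uses a special sparse matrix and a median decoder. The passage from uniform error bounds to other norms by thresholding is also known [10, 16]. The new part of our upper bounds is that the program (1.2), with a Bernoulli matrix, has this accuracy with no logarithmic loss. The sharp results on (1.2) in [18, 22] concern Gaussian matrices and the Euclidean error.

Lower bounds for (1.1) in $\ell_1$ and $\ell_2$ are due to Do Ba, Indyk, Price and Woodruff [9] and Price and Woodruff [20]. Backurs et al. [2] relate sparse recovery in general norms to sketching and doubling dimension. For the different problem of estimating a norm, the bound $N^{1-2/p}\log N$ for $\ell_p$, $p>2$, is in [1], and symmetric norms are treated up to logarithmic factors in [4]. For nonadaptive randomized recovery of $\ell_p$ balls, Kunsch, Novak and Wnuk [15] showed that order $\sqrt{\log N}$ measurements are necessary, and Kunsch and Wnuk [17] recently obtained sharp bounds for $p\ge2$. Our lower bounds cover all symmetric classes of the above kind, including $\ell_p$ balls with $0<p<2$, and lose no logarithm.

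Section 2 collects tools. Section 3 proves (1.3) by an exchange argument in the dual linear program. Section 4 constructs a small random perturbation, modeled on a given vector, which hides a coordinate from every matrix with few rows. Section 5 combines the two results, and Section 6 treats other random matrices.

## 2 Preliminary results and notation

Logarithms are natural. The constants $c,C>0$ may change from line to line, and are absolute unless stated otherwise. We write $x_S$ for the vector that agrees with $x$ on $S$ and vanishes elsewhere. The map $H_k$ keeps $k$ entries of largest modulus, and $\sigma_k(x):=\sigma_k(x)_{\ell_2}$.

For $0<q\le1$, a *symmetric $q$-norm* is a positive definite homogeneous function on $\mathbb R^N$ which is invariant under permutations and sign changes, is nondecreasing in each $|x_j|$, and satisfies $\|x+y\|^q\le\|x\|^q+\|y\|^q$. For $q=1$ it is a *symmetric norm*. A symmetric norm is a symmetric $q$-norm for every $q$, and $H_kx$ is a best $k$-term approximation in all of them.

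Until Section 6, Φ has independent entries $\pm1/\sqrt n$ with equal probabilities, and $\Phi_j$ are its columns. We assume throughout that $N/n$ exceeds a large absolute constant. We put $L:=\log(eN/n)$ and $\kappa:=n/L$. Note that
$$k\log(eN/k)\le a(2+\log(1/a))\,n\qquad\text{if }k\le a\kappa,\ 0<a\le1. \tag{2.1}$$

If the entries of $z$ are grouped, in order of decreasing modulus, into pieces $z^{(0)},z^{(1)},\dots$ of $\ell$ entries each, then
$$\sum_{i\ge1}\|z^{(i)}\|_2\le\|z\|_1/\sqrt\ell. \tag{2.2}$$

As in [8], we use the norm $\|y\|_J:=\max\{\sqrt n\|y\|_\infty,\sqrt\kappa\|y\|_2\}$ on $\mathbb R^n$. We need two known properties of Φ. They will be used only when κ exceeds a large constant.

**Quotient property** ([19, Theorem 4.2], see also [8]). *With probability at least $1-Ce^{-cn}$, every $y\in\mathbb R^n$ equals $\Phi z$ for some $z$ with $\|z\|_1\le C_1\|y\|_J$.*

On this event, every λ with $\|\Phi^t\lambda\|_\infty\le1$ belongs to the deterministic set
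$$\mathcal D:=\{\mu:\ \langle\mu,y\rangle\le C_1\|y\|_J\text{ for all }y\}.$$
By duality, each $\mu\in\mathcal D$ can be written as
$$\mu=\mu_1+\mu_2,\qquad\|\mu_1\|_1\le C_1\sqrt n,\quad\|\mu_2\|_2\le C_1\sqrt\kappa. \tag{2.3}$$

**Restricted isometry with one extra vector.** *There is $a_*\in(0,1)$ such that for each fixed $w$ and $k\le a_*\kappa$, with probability at least $1-Ce^{-cn}$,*
$$|\langle\Phi f,\Phi g\rangle-\langle f,g\rangle|\le\tfrac1{24}\|f\|_2\|g\|_2 \tag{2.4}$$
*whenever $f,g$ lie in a common space spanned by $w$ and $100k$ coordinate vectors.*

This is the net argument of [3, Lemma 5.1] on each such space, followed by a union bound using (2.1), and polarization.

**Lemma 2.1** *Let Ψ be a random $n\times N$ matrix with independent rows and entries bounded by $1/\sqrt n$. Suppose that*
$$\mathbb E\exp(t\sqrt n(\Psi f)_i)\le\exp(t^2\|f\|_2^2/2)\qquad\text{for all }t,f,i. \tag{2.5}$$
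*Let $k\le\kappa$, and let $V$ be a fixed subspace of dimension at most $k$. With probability at least $1-Cne^{-\kappa}$, we have $\|\Psi f\|_J\le C\sqrt\kappa\|f\|_2$ for all $f\in\Sigma_k\cup V$.*

**Proof:** For a fixed unit vector $f$, Bernstein's inequality gives $\Pr(\|\Psi f\|_2>C)\le e^{-5n}$. By (2.1), $\Sigma_k\cup V$ is a union of at most $e^{2n}+1$ subspaces. The unit sphere of each has a $1/2$-net of at most $5^k$ points. This gives the $\ell_2$ bound. On $\Sigma_k$ we have $\sqrt n\|\Psi f\|_\infty\le\|f\|_1\le\sqrt\kappa\|f\|_2$. On $V$ we use the net and the bound $\Pr(\sqrt n\|\Psi f\|_\infty>3\sqrt\kappa)\le2ne^{-9\kappa/2}$. □

**Lemma 2.2** *Let $G$ be convex on $\mathbb R^n$, with $|G(y)-G(y')|\le C_1\|y-y'\|_J$. Let $Y$ have independent coordinates bounded by $R/\sqrt n$. Then for $\tau>0$,*
$$\Pr\Big(|G(Y)-\mathbb EG(Y)|>CR\big(1+\sqrt{\tau/L}\big)\Big)\le4e^{-\tau}.$$

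**Proof:** Let $\mathcal A$ be the convex set of points of the cube $[-R/\sqrt n,R/\sqrt n]^n$ at which $G\le t$. Talagrand's convex distance inequality [21, Theorem 4.1.1] gives
$$\Pr(Y\in\mathcal A)\,\Pr\big(\operatorname{dist}_2(Y,\mathcal A)>4R\sqrt{\tau/n}\big)\le e^{-\tau}.$$
Two points of the cube within this Euclidean distance are within $4R(1+\sqrt{\tau/L})$ in the $J$ norm. Hence
$$\Pr(G(Y)\le t)\,\Pr\big(G(Y)>t+4C_1R(1+\sqrt{\tau/L})\big)\le e^{-\tau}$$
for all $t$. This gives the assertion with a median in place of the mean. Integrating it shows that the two differ by at most $CR$. □

## 3 Coordinatewise error for Bernoulli matrices

This section is devoted to the following theorem.

**Theorem 3.1** *There are absolute constants $a,c,C>0$ with the following property. Let $N\ge Cn$, $1\le r\le an/L$, $t\ge1$ and $x\in\mathbb R^N$. With probability at least $1-N^{-t}-Cne^{-cn/L}$, every minimizer in (1.2) satisfies $\|x-\bar x\|_2\le C\sigma_r(x)$ and*
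$$\max_{\#S\le s}\|(x-\bar x)_S\|_2\le C\sqrt{\frac{t\,s\log(eN/s)}{n}}\;\sigma_r(x),\qquad s=1,\dots,N. \tag{3.1}$$

We split $x$ into a sparse part and a flat part $w$. A dual solution of (1.2) turns out to be strongly correlated with $\Phi w$, and hence with the contribution of some small block of $w$. If the error on $S$ were large, we could exchange it for a large multiple of this block. The correlation says that the exchange raises the value of a certain convex function substantially, while concentration says that it does not.

Removing columns to gain independence is a familiar device; see [13] for the Lasso with Gaussian matrices. Our argument needs no stability of the minimizer under this removal, and no uniqueness.

Take $a:=a_*/2$ and $k:=\lfloor a_*\kappa\rfloor$, so that $k\ge2r$ and $k\ge c\kappa$. The case $x\in\Sigma_k$ is dealt with after Lemma 3.2. Otherwise there is $\theta>0$ with $\sum_j\min\{x_j^2,\theta^2\}=k\theta^2$. Define
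$$w_j:=\operatorname{sign}(x_j)\min\{|x_j|,\theta\},\qquad h:=x-w\in\Sigma_k.$$
Since $k\theta^2=\|w\|_2^2\le r\theta^2+\sigma_r(x)^2$, we have $\|w\|_2\le\sqrt2\sigma_r(x)$. We rescale so that $\|w\|_2=1$ and $\theta=1/\sqrt k$. It then suffices to prove the theorem with 1 in place of $\sigma_r(x)$. We write
$$z:=\bar x-h,\qquad u:=x-\bar x=w-z.$$
By linear programming duality there is $\lambda\in\mathbb R^n$ such that
$$|\langle\lambda,\Phi_j\rangle|\le1,\qquad\langle\lambda,\Phi_j\rangle\bar x_j=|\bar x_j|,\qquad j=1,\dots,N. \tag{3.2}$$

**Lemma 3.2** *With probability at least $1-Cne^{-c\kappa}$, all such $\bar x,\lambda$ satisfy*
$$\lambda\in\mathcal D,\qquad\|z\|_2+\|z\|_1/\sqrt k\le C,\qquad\langle\lambda,\Phi w\rangle\ge\sqrt k/2.$$

**Proof:** We may assume the quotient property, (2.4), and $\|\Phi w\|_J\le C\sqrt\kappa$. Then $\lambda\in\mathcal D$. Put $e:=\|\bar x\|_1-\|h\|_1$. The quotient property applied to $\Phi w$ gives $e\le C\sqrt k$. Since $h\in\Sigma_k$, we have $\|z\|_1\le e+2\sqrt k\|z\|_2$.

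Apply (2.2) with pieces of size $100k$. From (2.4) and $\Phi z=\Phi w$ we obtain
$$\|z\|_2\le\frac32\Big(1+\frac{\|z\|_1}{10\sqrt k}\Big)+\frac{\|z\|_1}{10\sqrt k}=\frac32+\frac{\|z\|_1}{4\sqrt k}.$$
Together these inequalities give
$$\|z\|_2+\|z\|_1/\sqrt k\le9+\tfrac52\,e/\sqrt k, \tag{3.3}$$
which proves the second assertion.

Suppose that $e<\sqrt k/2$. Then the left side of (3.3) is at most 11. Since $\Phi(z-w)=0$, (2.2) and (2.4) yield $|\langle w,z-w\rangle|\le12/24$, so $\langle w,z\rangle\ge1/2$. The entries of $\sqrt kw$ lie in $[-1,1]$ and equal $\operatorname{sign}h_j$ on the support of $h$. Thus
$$\|\bar x\|_1\ge\sqrt k\langle w,h+z\rangle\ge\|h\|_1+\sqrt k/2,$$
a contradiction. Hence $\langle\lambda,\Phi w\rangle=\|\bar x\|_1-\langle\lambda,\Phi h\rangle\ge e\ge\sqrt k/2$. □

If $x\in\Sigma_k$, the same computation with $h=x$, $w=0$ and $e\le0$ gives $\|z\|_2\le\|z\|_2/2$. So $\bar x=x$, and the theorem holds in this case.

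We now introduce the blocks. Fix an integer $1\le\ell\le k$ and let $\nu:=\lfloor k/\ell\rfloor$, so that $c\kappa\le\nu\ell\le k$. Deal the indices cyclically, in order of decreasing $|w_j|$, into sets $B_1,\dots,B_\nu$. Then $\#B_b\le2N/\nu$ and $\|w_{B_b}\|_2^2\le1/\nu+1/k\le2/\nu$. Put $w^b:=\sqrt\nu\,w_{B_b}$ and
$$F_b:=\{\pm w^b\}\cup\{f\in\Sigma_\ell:\ \operatorname{supp}f\subset B_b,\ \|f\|_2\le1\}.$$

Fix an absolute constant $K\ge2$ such that $4C_1\sqrt\kappa/K\le\sqrt k/4$. Let $I_b$ be the set of rows $i$ with $\sqrt n|(\Phi w^b)_i|>K$. Let Γ be the matrix which agrees with Φ on $\bigcup_bI_b\times B_b$ and is zero elsewhere. The vectors
$$\zeta^b:=(\Phi-\Gamma)w^b$$
satisfy $\|\zeta^b\|_\infty\le K/\sqrt n$. This truncation will let us compare a whole block with a single Bernoulli column. The constants in the next two lemmas do not depend on $\ell$.

**Lemma 3.3** *With probability at least $1-Cne^{-c\kappa}$, for all $\bar x,\lambda$ as above there is an index $b$ such that*

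(i) $\langle\lambda,\zeta^b\rangle\ge\sqrt\ell/8$;

(ii) $|\langle\lambda,\Gamma f\rangle|\le C_2\sqrt\ell$ *and* $|\langle\lambda,\Phi f\rangle|\le C_2\sqrt\ell$ *for all* $f\in F_b$;

(iii) $u_{B_b}\in C_2\nu^{-1/2}\operatorname{conv}F_b$.

**Proof:** Let Ψ be Γ or $\Phi-\Gamma$. The variables $(\Psi f_{B_b})_i$ are independent and symmetric, and are bounded in modulus by $|(\Phi f_{B_b})_i|$. Comparing expectations of hyperbolic cosines, we see that Ψ satisfies (2.5). We may therefore assume the conclusions of Lemma 3.2, and of Lemma 2.1 for both matrices with $V:=\operatorname{span}\{w^b\}$.

The fourth moment of $\sqrt n(\Phi w^b)_i$ is at most 12, whence $\mathbb E\,n(\Gamma w)_i^2\le12/K^2$. By (2.5), Bernstein's inequality and a union bound over the rows, $\|\Gamma w\|_J\le4\sqrt\kappa/K$ outside an event of probability $Cne^{-c\kappa}$. By the choice of $K$,
$$\sum_b\langle\lambda,\zeta^b\rangle=\sqrt\nu\,\langle\lambda,\Phi w-\Gamma w\rangle\ge\sqrt{\nu k}/4\ge\nu\sqrt\ell/4. \tag{3.4}$$

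Let $p_b:=\max_{f\in F_b}\langle\lambda,\Psi f\rangle$, attained at $f_b$. The vector $\sum_bp_bf_b$ is the sum of an element of $\Sigma_k$ and an element of $V$, each of norm at most $\sqrt2\|p\|_2$. Since $\lambda\in\mathcal D$, we get $\|p\|_2^2\le C\sqrt\kappa\|p\|_2$. So, for both choices of Ψ,
$$\sum_bp_b^2\le C\nu\ell. \tag{3.5}$$

The indices satisfying (i) contribute at least $\nu\sqrt\ell/8$ to (3.4). By (3.5) and the Cauchy–Schwarz inequality, there are at least $c\nu$ of them.

By (2.2), $z_{B_b}\in d_b\operatorname{conv}F_b$ with $d_b:=\|z_{B_b}\|_2+\|z_{B_b}\|_1/\sqrt\ell$. Lemma 3.2 gives $\sum_bd_b\le C\sqrt\nu$. Also $u_{B_b}=\nu^{-1/2}w^b-z_{B_b}$. Markov's inequality and (3.5) now show that, for large $C_2$, fewer than $c\nu$ indices violate (ii) or (iii). □

Given $b$ and a set $S$ disjoint from $B_b$, let $U:=S\cup B_b$ and define
$$G(y):=\max_\mu\ \langle\mu,\Phi x_{U^c}+y\rangle. \tag{3.6}$$
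The maximum is over all $\mu\in\mathcal D$ such that
$$|\langle\mu,\Phi_j\rangle|\le1\quad(j\notin U),\qquad|\langle\mu,\Gamma f\rangle|\le C_2\sqrt\ell\quad(f\in F_b). \tag{3.7}$$
This function satisfies the hypotheses of Lemma 2.2.

**Lemma 3.4** *Fix $b$, a set $S$ disjoint from $B_b$ with $\#S\le s$, and a vector $v$ supported on $S$ with $R:=\|v\|_2>0$. Let $0<\tau\le\ell L$. With probability at least $1-Ce^{-\tau}$, all $g\in C_2\nu^{-1/2}\operatorname{conv}F_b$ satisfy*
$$G\Big(\frac R{2K}\zeta^b\Big)\le G(\Phi(v+g))+CR\big(\sqrt s+\sqrt{\tau/L}\big)+C\sqrt{\ell/\nu}.$$

**Proof:** We condition on the columns of Φ outside $U$ and on the columns of Γ in $B_b$. This fixes $G$ and $I_b$, and leaves the law of the columns in $S$ unchanged. For $i\notin I_b$, the rows $(\Phi_{ij})_{j\in B_b}$ remain independent of each other and of the columns in $S$. Each is a Bernoulli row conditioned on a symmetric event of probability at least $1-2/K^2\ge1/2$. Such conditioning at most doubles the expectation of $\cosh(\cdot)-1$. Since $2e^y-1\le e^{2y}$, the conditional law satisfies
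$$\mathbb E\exp\big(t\sqrt n((\Phi-\Gamma)f)_i\big)\le\exp(t^2\|f\|_2^2),\qquad t\in\mathbb R,\ \operatorname{supp}f\subset B_b. \tag{3.8}$$

Write $(\Phi v)_i=\varepsilon_i|(\Phi v)_i|$, choosing $\varepsilon_i$ by an independent fair coin when $(\Phi v)_i=0$. Then ε is a vector of independent signs, independent of the moduli. By Khintchine's inequality, $\beta:=\mathbb E|(\Phi v)_i|$ lies between $R/(2\sqrt n)$ and $R/\sqrt n$.

The coordinates of $R\zeta^b/(2K)$ are independent, centered and bounded by β. Convexity in each coordinate gives $\mathbb EG(R\zeta^b/(2K))\le\mathbb EG(\beta\varepsilon)$. Two applications of Lemma 2.2 show that, with probability at least $1-8e^{-\tau}$,
$$G\Big(\frac R{2K}\zeta^b\Big)\le G(\beta\varepsilon)+CR\big(1+\sqrt{\tau/L}\big). \tag{3.9}$$

Now condition also on ε. Choose a maximizer $\mu=\mu_1+\mu_2$ for $G(\beta\varepsilon)$, split as in (2.3). For every $g$,
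$$G(\Phi(v+g))\ge G(\beta\varepsilon)+\langle\mu,\Phi v-\beta\varepsilon\rangle+\langle\mu,(\Phi-\Gamma)g\rangle+\langle\mu,\Gamma g\rangle. \tag{3.10}$$
We bound the moduli of the three inner products in turn.

The coordinates of $\Phi v-\beta\varepsilon$ are independent, centered, bounded by $R\sqrt{s/n}$, and subgaussian with parameter $CR/\sqrt n$. So $\mu_1$ contributes at most $CR\sqrt s$. With probability at least $1-2e^{-\tau}$, $\mu_2$ contributes at most $CR\sqrt{\tau/L}$.

For $f\in F_b$ we have $\sqrt n\|(\Phi-\Gamma)f\|_\infty\le\max\{K,\sqrt\ell\}$. Hence $|\langle\mu_1,(\Phi-\Gamma)f\rangle|\le C\sqrt\ell$. By (3.8), $\langle\mu_2,(\Phi-\Gamma)f\rangle$ is subgaussian with parameter $C/\sqrt L$. Take $\pm w^b$ together with $1/2$-nets in the spheres of the $\ell$-dimensional coordinate subspaces of $\mathbb R^{B_b}$. These are at most $2+(CN/k)^\ell\le e^{C\ell L}$ points. Since $\tau\le\ell L$, a union bound gives
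$$\max_{f\in F_b}|\langle\mu_2,(\Phi-\Gamma)f\rangle|\le C\sqrt\ell$$
with probability at least $1-Ce^{-\tau}$. The second inner product in (3.10) is therefore at most $C\sqrt{\ell/\nu}$ for all the $g$ in question.

The third obeys the same bound by (3.7). Combining (3.9) and (3.10) finishes the proof. □

**Proof of Theorem 3.1:** Lemma 3.2 gives $\|u\|_2\le C$. Fix $s$ and put
$$E:=ts\log(eN/s),\qquad\ell:=\lceil C_*E/L\rceil,$$
where the absolute constant $C_*\ge1$ will be chosen last. If $s>n$ or $\ell>k$, then $E\ge cn/C_*$, and (3.1) follows from $\|u\|_2\le C$. Otherwise $s\le E/L\le\ell/C_*$ and $1/\nu\le CC_*E/n$. It is then enough to prove
$$\|u_S\|_2\le C/\sqrt\nu\qquad\text{whenever }\#S\le s. \tag{3.11}$$

For each such $S$, take a $1/\nu$-net of at most $(C\nu)^s$ points in the ball of $\mathbb R^S$ whose radius is our bound for $\|u\|_2$. Since $\nu\le N/s$, there are at most $e^{CE}$ triples $(b,S,v)$ with $v$ in the net. Take $\tau:=C'E$ with $C'$ a large absolute constant, and require $C_*\ge C'$. With probability at least $1-e^{-2E}\ge1-N^{-t-1}$, Lemma 3.4 holds for all the triples to which it applies. We assume this and the conclusion of Lemma 3.3.

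Let $b$ be given by Lemma 3.3. By (iii), $\|u_{B_b}\|_2\le C/\sqrt\nu$. So we need only prove (3.11) for $S$ disjoint from $B_b$. Let $v$ be a net point with $\|u_S-v\|_2\le1/\nu$. We may suppose that $R:=\|v\|_2>0$. Since $u_S-v\in\Sigma_k$, Lemma 2.1 gives
$$\|\Phi(u_S-v)\|_J\le C\sqrt\kappa/\nu\le C\sqrt{\ell/\nu}. \tag{3.12}$$

By (3.2) and (ii), λ is admissible in (3.6). Moreover $\Phi x_{U^c}+\Phi u_U=\Phi\bar x_{U^c}$. Thus
$$G(\Phi u_U)\le\|\bar x_{U^c}\|_1=\langle\lambda,\Phi\bar x_{U^c}\rangle,$$
so λ is a maximizer at $\Phi u_U$. Consequently
$$\langle\lambda,y-\Phi u_U\rangle\le G(y)-G(\Phi u_U)\qquad\text{for all }y.$$

Take $y=R\zeta^b/(2K)$. We bound the right side by Lemma 3.4 with $g=u_{B_b}$, together with (3.12). On the left we use (i) and the bound
$$\langle\lambda,\Phi u_U\rangle\le\sqrt s\,(R+1/\nu)+C_2^2\sqrt{\ell/\nu},$$
which follows from (3.2), (ii) and (iii). The result is
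$$\frac{R\sqrt\ell}{16K}\le CR\big(\sqrt s+\sqrt{\tau/L}\big)+C\sqrt{\ell/\nu}\le CR\sqrt{\ell/C_*}+C\sqrt{\ell/\nu},$$
where $C$ does not depend on $C_*$. For large $C_*$ the first term on the right is absorbed. Hence $R\le C/\sqrt\nu$, which proves (3.11).

Summing over $s\le n$, the failure probability is at most $N^{-t}+\min\{1,Cn^2e^{-c\kappa}\}$. The last term is at most $Cne^{-c\kappa/2}$. □

## 4 Hiding a coordinate from linear measurements

In this section the matrices are arbitrary. We fix $0<\alpha<1$ and $0<q\le1$, assume that $N\ge N_0(\alpha)$, and put $N_1:=\lfloor N^{1-\alpha/2}\rfloor$. The index $T$ is uniform on $\{1,\dots,N\}$ and independent of all perturbations. We write $e_j$ for the coordinate vectors, $\mathcal I$ for mutual information and KL for relative entropy.

We use Fano's inequality in the following form. Suppose that an observation has law $P_j$ when $T=j$, and that a set $H$ of at most $N_1$ indices is computed from it. Then, for every probability measure $Q$,
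$$\Pr(T\in H)\le\frac{N^{-1}\sum_j\mathrm{KL}(P_j\|Q)+\log2}{(\alpha/2)\log N}. \tag{4.1}$$
When $Q$ is the law of the observation, the average in (4.1) is the mutual information.

The first lemma superposes independent copies of a sparse vector at geometric scales. This idea comes from [9], and the entropy computation is of a kind used for self-similar measures [11].

**Lemma 4.1** *Let $M\ge1$ be an integer and $0<\gamma<1$. Let $T_{t,i}$ be independent uniform indices, with $T_{0,1}=T$, and put*
$$Z:=\sum_{t\ge0}\gamma^t\sum_{i=1}^Me_{T_{t,i}},\qquad W_{M,\gamma}:=Z-e_T.$$
*Then every matrix $A$ with $m$ rows satisfies*
$$\mathcal I\big(T;A(e_T+W_{M,\gamma})\big)\le\frac mM\log\frac1\gamma.$$

**Proof:** Let $g$ be an independent standard Gaussian vector in $\mathbb R^m$. The differential entropy $h(\epsilon)$ of $AZ+\epsilon g$ is finite and nondecreasing in $\epsilon>0$. Given $\mathbf T:=(T_{0,i})_{i\le M}$, the vector $Z$ is a translate of a copy of $\gamma Z$. Therefore
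$$\mathcal I(\mathbf T;AZ+\epsilon g)=h(\epsilon)-h(\epsilon/\gamma)+m\log(1/\gamma)\le m\log(1/\gamma).$$
By lower semicontinuity of mutual information, the bound also holds for $\epsilon=0$. The components of $\mathbf T$ are independent and enter symmetrically, so $M\,\mathcal I(T;AZ)\le\mathcal I(\mathbf T;AZ)$. □

We shall also need bounded noise with a smooth density. Let ϱ be the probability density proportional to $(1-t^2)_+^3$. It has finite Fisher information. Put
$$\tilde\varrho:=(1-1/N)\varrho+(4N)^{-1}\chi_{[-2,2]}.$$

**Lemma 4.2** *If $|v|\le1$, then $\mathrm{KL}(\varrho(\cdot-v)\|\tilde\varrho)\le C(v^2+v^4\log N+1/N)$.*

**Proof:** The relative entropy is the integral of $\psi(\varrho(t-v),\tilde\varrho(t))$, where $\psi(y,z):=y\log(y/z)-y+z\le(y-z)^2/z$. For $|t|\le1-2|v|$ we have
$$|\varrho(t-v)-\tilde\varrho(t)|\le C|v|(1-|t|)^2+C/N,\qquad\tilde\varrho(t)\ge c(1-|t|)^3+1/(4N).$$
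This region contributes at most $C(v^2+1/N)$. On the rest of $[-2,2]$ the two densities have masses at most $Cv^4$ and $Cv^4+1/N$. There we use $\psi(y,z)\le y\log(CN)+z$. □

We can now prove the main result of this section.

**Theorem 4.3** *For each $\delta>0$ there is $c=c(\alpha,q,\delta)>0$ with the following property. Let $\|x\|_\infty\le1$ and $1\le D:=\|x\|_2^2\le N^{1-\alpha}$. Then there is a bounded random vector $W$ such that*

(a) *$\mathbb E\|W\|^q\le\delta^q\|x\|^q$ for every symmetric $q$-norm;*

(b) *if $A$ has $m\le cD\log N$ rows, and $H$ is a set of at most $N_1$ indices computed from $A(e_T+W)$, then $\Pr(T\in H)\le1/8$.*

**Proof:** We may assume that $x_1\ge x_2\ge\dots\ge0$ and $m\ge1$. Let $\Theta=\Theta(\alpha,q,\delta)\ge1$ be large and put $\mu:=D/(8\Theta)$. We distinguish three cases.

*Case 1: $x_1>\mu$.* Then $D<8\Theta$ and $\|e_1\|\le8\Theta\|x\|$. Take $W:=W_{1,\gamma}$. Since $\|W\|^q\le\gamma^q(1-\gamma^q)^{-1}\|e_1\|^q$, (a) holds for γ small in terms of $\Theta,q,\delta$. By Lemma 4.1 the information is at most $8\Theta c\log(1/\gamma)\log N$. So (4.1) gives (b) for small $c$.

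*Case 2: $x_1\le\mu$ and $\sum_{j\le N_1}x_j^2\ge D/2$.* Cut $\{1,\dots,N_1\}$ into consecutive intervals on each of which the sum of $x$ lies in $[\mu,2\mu]$, followed by a remainder with sum less than μ. Let $M_p$ be the length of the $p$-th interval and $a_p$ its smallest entry, and let $a_0:=x_1$.

The entries after the $p$-th interval are at most $a_p$. Hence $D/2\le2\mu\sum_{p\ge0}a_p$, that is, $\sum_{p\ge0}a_p\ge2\Theta$. Since all $a_p\le1$, there is $P$ with
$$\vartheta:=a_1+\dots+a_P\in[\Theta,\Theta+1].$$
As $M_pa_{p-1}\ge\mu$, we also have
$$\sum_{p=1}^P\frac1{M_p}\le\frac{\Theta+2}\mu\le\frac{24\Theta^2}D.$$

Take independent vectors $W_p$ distributed as $W_{M_p,1/2}$, and let $W:=\vartheta^{-1}\sum_{p=1}^Pa_pW_p$. Then $A(e_T+W)$ is a fixed linear combination of the vectors $A(e_T+W_p)$, which are conditionally independent given $T$. Lemma 4.1 gives
$$\mathcal I(T;A(e_T+W))\le\sum_p\mathcal I(T;A(e_T+W_p))\le24\Theta^2m/D.$$
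So (b) follows from (4.1) for small $c$.

To check (a), note that $0\le W\le\Theta^{-1}\sum_{t\ge0}2^{-t}V_t$. Here $V_t$ is obtained by placing, for each $p$, $M_p$ masses of size $a_p$ at independent uniform positions. Let $\Lambda_t$ be the largest number of these masses at one position. There are at most $N_1$ masses, so
$$\Pr(\Lambda_t\ge i)\le N(N_1/N)^i\le N^{1-\alpha i/2},$$
and $\mathbb E\Lambda_t\le C(\alpha)$. The vector $V_t$ is a sum of $\Lambda_t$ vectors, each dominated by a rearrangement of $x$. Thus $\mathbb E\|W\|^q\le C(\alpha,q)\Theta^{-q}\|x\|^q$. We choose Θ so that this gives (a).

*Case 3: $\sum_{j>N_1}x_j^2\ge D/2$.* Independent positions would now produce too many collisions, so we use smooth noise. Let $d$ be the restriction of $x$ to $j>N_1$. Then $\|d\|_2^2\ge D/2$ and $\|d\|_\infty^2\le D/N_1$. Take uniform permutations $\pi,\pi'$ and variables $\xi_i$ with density ϱ, all independent, and put
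$$W:=\delta\sum_id_{\pi'(i)}\xi_ie_{\pi(i)},\qquad b_i:=d_{\pi'(i)}Ae_{\pi(i)}.$$
Property (a) is clear. We shall show that $Ae_T$ is usually a combination of the $b_i$ with small coefficients.

Fix $P:=\lceil\log^2N\rceil$ disjoint index sets of size $\lfloor N/P\rfloor$. For one such set $I$, let
$$\rho_I:=\min\Big\{\|v\|_2^2:\ \sum_{i\in I}v_ib_i=Ae_T\Big\}\in[0,\infty],\qquad\rho_0:=\frac{320\,mP}D.$$
For $c\le1$ and $N\ge N_0(\alpha)$ we have $\rho_0\|d\|_\infty^2\le1$. Call $I$ *regular* if $T\notin\pi(I)$ and $\sum_{i\in I}d_{\pi'(i)}^2\le\|d\|_2^2/2$. At most two of the sets are not regular. We claim that
$$\Pr(I\text{ is regular and }\rho_I>\rho_0)\le1/40. \tag{4.2}$$

The proof is an exchangeability argument for leverage scores, as in [7]. Fix $i_0\notin I$. After conditioning on $T\notin\pi(I)$, we may replace $T$ by $\pi(i_0)$. Consider the matrix with columns $b_i$, $i\in I\cup\{i_0\}$, and the orthogonal projection onto its row space. The trace is at most $m$ and the columns are exchangeable. So the diagonal entry at $i_0$ has mean at most $mP/N$.

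Put $d_0:=d_{\pi'(i_0)}$. If $d_0>0$, projecting $e_{i_0}$ onto the kernel shows that this entry equals $d_0^2\rho_I/(1+d_0^2\rho_I)$, read as 1 when $\rho_I=\infty$. It is therefore at least $d_0^2\rho_0/2$ when $\rho_I>\rho_0$. Given π and $\pi'|_I$ with $I$ regular, the mean of $d_0^2$ is at least $D/(4N)$. The probability in (4.2) is thus at most $8mP/(D\rho_0)=1/40$.

By Markov's inequality, with probability at least $9/10$ at least $3P/4-2\ge P/2$ of the sets have $\rho_I\le\rho_0$. Averaging their representations gives $Ae_T=\delta\sum_iv_ib_i$, where $v=v(T,\pi,\pi')$ satisfies
$$\|v\|_2^2\le\frac{640\,m}{\delta^2D},\qquad\|v\|_\infty^2\le\frac{1280\,m}{\delta^2DP}\le\frac1{\log N}$$
if $c$ is small. On the exceptional event set $v:=0$.

Outside that event the observation equals $\delta\sum_i(\xi_i+v_i)b_i$. Given $\pi,\pi'$, this is a fixed function of $\xi+v$. By Lemma 4.2, the law of $\xi+v$, given also $T$, has relative entropy at most $C(\|v\|_2^2+1)$ with respect to $\tilde\varrho^{\otimes N}$. Now (4.1) gives $\Pr(T\in H)\le1/10+1/40=1/8$ for small $c$. □

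To pass from one coordinate to a norm $Y$ we use a simple observation. Let $y\ne0$, and suppose that each index in its support belongs to a random set $H$ with probability at most $p$. Then, for a symmetric norm $Y$ and $0<\eta<1$,
$$\Pr\big(\|y_{H^c}\|_Y\le(1-\eta)\|y\|_Y\big)\le p/\eta. \tag{4.3}$$
Indeed, take a nonnegative norming functional $y^*$ for $|y|$ and apply Markov's inequality to $\sum_{j\in H}y_j^*|y_j|$.

**Corollary 4.4** *Let $x,D,\delta$ be as in Theorem 4.3. There is a random vector $W'$ satisfying (a) with the following property. Let $y$ have at most $N_1$ nonzero entries, all in $\{1,\frac12,\frac14,\dots\}$, and let $y^\pi$ be an independent uniform rearrangement of $y$. For every symmetric norm $Y$ and every pair with $m\le c(\alpha,q,\delta)D\log N$ measurements,*
$$\Pr\Big(\|y^\pi-\Delta(A(y^\pi+W'))\|_Y\ge\tfrac14\|y\|_Y\Big)\ge\tfrac12.$$

**Proof:** Let $W':=\sum_{t\ge0}2^{-t}W^{(t)}$. The $W^{(t)}$ are independent copies of the vector of Theorem 4.3, with δ replaced by $(1-2^{-q})^{1/q}\delta$. Then (a) holds.

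Let $s$ be the size of the support of $y$, and let $H$ index the $s$ largest entries of the output $f$ of the decoder. Since $f_H$ is a best $s$-term approximation to $f$,
$$\|(y^\pi)_{H^c}\|_Y\le\|y^\pi-f_H\|_Y\le2\|y^\pi-f\|_Y.$$

Fix an entry $y_i=2^{-t}$, placed at $\pi(i)$. Condition on ω, on the positions of the other nonzero entries, and on all the copies except $W^{(t)}$. Then $H$ is a function of $A(e_{\pi(i)}+W^{(t)})$, and $\pi(i)$ is uniform on a set of at least $N/2$ indices. Theorem 4.3 gives $\Pr(\pi(i)\in H)\le1/4$. Apply (4.3) with $\eta=1/2$. □

Vectors with large support are handled by a dimension count, in the spirit of [12].

**Lemma 4.5** *Let $y\in\mathbb R^N$ and let $Y$ be a symmetric norm. For every pair with $m$ measurements there is $x$, with $|x_j|\le|y_j|$ for all $j$, such that $\|x-\Delta(Ax)\|_Y\ge c\,\sigma_{2m}(y)_Y$ with probability at least $5/16$.*

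**Proof:** Take $x_j:=y_j\xi_j$, with independent $\xi_j$ of density ϱ, and fix ω. Let Π be the orthogonal projection onto the row space of $A':=A\operatorname{diag}(y)$. The set $S:=\{j:\Pi_{jj}\le1/2\}$ omits at most $2m$ indices. For $j\in S$, the vector $v:=(e_j-\Pi e_j)/(1-\Pi_{jj})$ satisfies $A'v=0$, $v_j=1$ and $\|v\|_2^2\le2$.

Since ϱ has finite Fisher information, the total variation distance between $\xi$ and $\xi+c'v$ is at most $Cc'\|v\|_2$. This is at most $1/10$ for a small absolute constant $c'$. The set
$$\{\xi\in\mathbb R^N:\ |y_j\xi_j-\Delta(A'\xi)_j|<c'|y_j|/2\}$$
is disjoint from its translate by $c'v$. So it has probability at most $11/20$.

Apply (4.3) to $y_S$ with $\eta=4/5$. With probability at least $5/16$, the error is at least $c'\|y_S\|_Y/10\ge c'\sigma_{2m}(y)_Y/10$. Fubini's theorem gives a fixed $x$. □

## 5 Optimality in symmetric norms

We return to the Bernoulli matrix. Given the data $\Phi x$, compute a minimizer $\bar x$ and the number
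$$\hat\theta:=\|\Phi x-\Phi H_r\bar x\|_2/\sqrt r.$$
The decoder $\Delta_r$ is soft thresholding [10] at this level:
$$\Delta_r(\Phi x)_j:=\operatorname{sign}(\bar x_j)\,(|\bar x_j|-\hat\theta)_+.$$
We compare its error with the vector $x^{[r]}$ whose entries are $\min\{|x_j|,\sigma_r(x)/\sqrt r\}$.

**Lemma 5.1** *Let $r\ge1$, $n\ge C_3r\log N$ and $N\ge Cn$. For each $x$, with probability at least $1-1/N-Cne^{-cn/L}$,*
$$|x_j-\Delta_r(\Phi x)_j|\le\min\{|x_j|,\,C\sigma_r(x)/\sqrt r\}\le Cx_j^{[r]},\qquad j=1,\dots,N.$$

**Proof:** Let $\theta:=\sigma_r(x)/\sqrt r$. For a large absolute constant $C_3$, Theorem 3.1 gives $\|x-\bar x\|_\infty\le\theta/2$. It also gives
$$\sigma_r(x)\le\|x-H_r\bar x\|_2\le\sigma_r(x)+2\|x-\bar x\|_2\le C\sigma_r(x).$$
By (2.4), with $x$ as the extra vector, $\theta/2\le\hat\theta\le C\theta$. Since $\hat\theta\ge\|x-\bar x\|_\infty$, each output coordinate lies between 0 and $x_j$, and is within $2\hat\theta$ of $x_j$. □

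For a symmetric $q$-norm $X$ and a symmetric norm $Y$, define
$$\mathcal E_r(X,Y):=\max_{\|x\|_X\le1}\|x^{[r]}\|_Y.$$
This quantity is nonincreasing in $r$. The main result of the paper is the following.

**Theorem 5.2** *Let $X$ be a symmetric $q$-norm, $Y$ a symmetric norm, and $r\ge1$ an integer.*

(i) *Let $n\ge C_3r\log N$ and $N\ge Cn$. For each $x$ with $\|x\|_X\le1$, with probability at least $1-1/N-Cne^{-cn/L}$,*
$$\|x-\Delta_r(\Phi x)\|_Y\le C\,\mathcal E_r(X,Y).$$

(ii) *Let $0<\alpha<1$, $N\ge N_0(\alpha)$ and $r\le N^{1-\alpha}$. There is $c=c(\alpha,q)>0$ such that, for every pair with $m\le cr\log N$ measurements, some $x$ with $\|x\|_X\le1$ satisfies*
$$\Pr\big(\|x-\Delta(Ax)\|_Y\ge c\,\mathcal E_r(X,Y)\big)>1/4.$$

**Proof:** Part (i) follows from Lemma 5.1.

For (ii), let $x$ attain $\mathcal E:=\mathcal E_r(X,Y)>0$. Put $y:=x^{[r]}$ and $\theta:=\sigma_r(x)/\sqrt r$. If $\sigma_{2m}(y)_Y\ge\mathcal E/2$, Lemma 4.5 finishes the proof. So assume that $\|H_{2m}y\|_Y\ge\mathcal E/2$.

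Round each nonzero entry of $2^{-1/q}H_{2m}y$ down to the nearest number $2^{-t}\theta$ with $t\ge0$ an integer. The resulting vector $y'$ has at most $2m\le N_1$ nonzero entries, and
$$\|y'\|_X^q\le1/2,\qquad\|y'\|_Y\ge2^{-2-1/q}\mathcal E.$$

Next, $\|y\|_2^2\ge r\theta^2$. This is clear if $r$ entries of $x$ have modulus at least θ. Otherwise $y$ agrees with $|x|$ outside the $r$ largest entries, so $\|y\|_2\ge\sigma_r(x)$. It follows that $x^0:=\sqrt r\,y/\|y\|_2$ satisfies $\|x^0\|_\infty\le1$, $\|x^0\|_2^2=r$ and $\theta x^0\le y$.

Apply Corollary 4.4 to $x^0$ and $y'/\theta$, and rescale by θ. If δ is small in terms of $q$, Markov's inequality gives
$$\|\theta W'\|_X^q\le1/2,\qquad\|\theta W'\|_Y\le\|y'\|_Y/8$$
with probability at least $7/8$. Hence, with probability at least $3/8$, the signal $(y')^\pi+\theta W'$ lies in the unit ball of $X$ and is recovered with error at least $\|y'\|_Y/8$. Fubini's theorem gives a fixed signal. □

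With $r:=\lfloor n/(C_3\log N)\rfloor$, the pair $(\Phi,\Delta_r)$ depends on nothing but $n$ and $N$.

**Corollary 5.3** *Let $X,Y$ be as above, $N\ge N_0(\alpha,q)$ and $1\le m\le N^{1-\alpha}$. Suppose that some pair with $m$ measurements recovers each $x$ in the unit ball of $X$ with error at most $\epsilon$ in $Y$, with probability at least $3/4$. Then $(\Phi,\Delta_r)$ does the same with error $C(\alpha,q)\epsilon$, whenever*
$$C(\alpha,q)\,(m+\log N\log\log N)\le n\le N/C.$$

**Proof:** Let $r_0:=\lceil m/(c\log N)\rceil$, with $c$ from Theorem 5.2(ii). For large $N$ we have $r_0\le N^{1-\alpha}$, so $\epsilon\ge c\,\mathcal E_{r_0}(X,Y)$. The condition on $n$ ensures that $r\ge r_0$ and that the failure probability in (i) is at most $1/4$. □

For example, let $X=\ell_p$ with $0<p\le2$, and $Y=\ell_{p'}$ with $p'>p$ and $1\le p'\le\infty$. Then $\mathcal E_r\asymp r^{1/p'-1/p}$. The upper bound follows from $\sigma_r(x)\le r^{1/2-1/p}\|x\|_p$, and the lower bound from a vector with $2r$ equal entries. So every pair with $m\le N^{1-\alpha}$ measurements has worst case expected error at least
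$$c(\alpha,p)\min\{1,(m^{-1}\log N)^{1/p-1/p'}\}$$
for large $N$.

We now turn to instance-optimality in probability. Recall the definition (1.5), and note that $D_X(k)\ge k$.

**Theorem 5.4** *Let $X$ be a symmetric norm, $k\ge1$ and $D:=D_X(k)$.*

(i) *Let $0<\epsilon\le1$, $n\ge C\epsilon^{-2}D\log N$ and $N\ge Cn$. For each $x$, with probability at least $1-1/N-Cne^{-cn/L}$,*
$$\|x-H_k\bar x\|_X\le(1+\epsilon)\,\sigma_k(x)_X.$$

(ii) *Let $0<\alpha<1$, $N\ge N_0(\alpha)$ and $D\le N^{1-\alpha}$. Every pair that is instance-optimal in probability of order $k$ in $X$ with constant $C_0$ has at least $c(\alpha,C_0)\,D\log N$ measurements.*

**Proof:** (i) If $x\in\Sigma_k$, Theorem 3.1 gives $\bar x=x$. Otherwise normalize so that $x':=x-H_kx$ has $\|x'\|_X=\|\mathbf 1_k\|_X$. By (1.5), $\sum_j\min\{|x_j'|^2,1\}\le D$. So at most $D$ entries of $x'$ exceed 1 in modulus, and $\sigma_{k+\lfloor D\rfloor}(x)^2\le D$. Theorem 3.1 now gives $\|x-\bar x\|_\infty\le\epsilon/3$.

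Let $S$ and $\bar S$ index the $k$ largest entries of $x$ and $\bar x$. Match $S\setminus\bar S$ with $\bar S\setminus S$. If $j$ is matched with $j'$, then $|x_j|\le|x_{j'}|+2\epsilon/3$. Hence
$$\|x_{\bar S^c}\|_X\le\|x'\|_X+(2\epsilon/3)\|\mathbf 1_k\|_X.$$
The error on $\bar S$ adds at most $(\epsilon/3)\|\mathbf 1_k\|_X$.

(ii) Apply Corollary 4.4 with $q=1$, $Y=X$, $y=\mathbf 1_k$, $\delta:=1/(40(1+C_0))$, and $x$ extremal in (1.5). We have
$$\sigma_k(y^\pi+W')_X\le\|W'\|_X\le8\delta\|y\|_X$$
with probability at least $7/8$. By (1.1), with probability at least $5/8$,
$$\|y^\pi-\Delta(A(y^\pi+W'))\|_X\le8\delta(1+C_0)\|y\|_X=\|y\|_X/5.$$
This contradicts Corollary 4.4 if $m\le c(\alpha,1,\delta)D\log N$. □

For $X=\ell_p$ one finds $D_X(k)=k$ when $1\le p\le2$, and $D_X(k)=k^{2/p}N^{1-2/p}$ when $p>2$.

## 6 Generalizations to other random matrices

The upper bounds are not special to random signs.

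**Theorem 6.1** *Let Φ have independent entries distributed as $\eta/\sqrt n$, where η is symmetric and $\mathbb E\eta^2=1$.*

(i) *If η is bounded, Theorem 3.1 and the results of Section 5 hold with constants depending also on $\|\eta\|_\infty$.*

(ii) *If η is standard Gaussian, they hold with $Ce^{-cn}$ in place of $Cne^{-cn/L}$. In Corollary 5.3, the term $\log N\log\log N$ may then be replaced by $\log N$.*

**Proof:** (i) The quotient property holds by [19, Theorem 4.2]. The concentration inequality behind (2.4) holds by [8, Lemma 6.1]. Apart from these, we used only independence, symmetry, the bound on the entries, (2.5), a fourth moment bound, and the estimate $\beta\ge cR/\sqrt n$. The last follows from the fourth moment bound by Hölder's inequality. All of them hold with constants depending on $\|\eta\|_\infty$. The proofs go through after enlarging $K$ and replacing the multiplier $R/(2K)$ by $cR/K$.

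(ii) For Gaussian matrices the quotient property holds with $\sqrt\kappa\|y\|_2$ in place of $\|y\|_J$, with probability at least $1-e^{-cn}$. This is the theorem of Gluskin and Kashin; see [14, Theorem 1]. We make this replacement throughout, so that $\mu_1=0$ in (2.3).

The bound on the entries of Φ was used only for the $\ell_\infty$ part of the $J$ norm and for the terms containing $\mu_1$. These steps disappear, and with them the exceptional events of probability $Cne^{-c\kappa}$. Lemma 2.2 is applied only to $\beta\varepsilon$ and to a multiple of $\zeta^b$, which are still bounded. The remaining estimates, including (2.4), (2.5) and the bounds on β, hold as written. □

## 7 Remarks

Some processing of $\bar x$ is needed in Theorem 5.2. Let all entries of $x$ equal $N^{-1/2}$, so that $h=0$ in Section 3. With high probability Lemma 3.2 gives $\|\bar x\|_1\ge c\sqrt{n/L}$. There is always a minimizer with at most $n$ nonzero entries, and it then has $\|\bar x\|_\infty\ge c/\sqrt{nL}$. When $N$ is much larger than $nL$, this minimizer is far worse in $\ell_\infty$ than the zero vector.

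The restriction $D_X(k)\le N^{1-\alpha}$ cannot be dropped altogether. For $X=\ell_\infty$ we have $D_X(k)=N$, while $N$ measurements recover every vector. We have not determined the optimal number of measurements when $D_X(k)=N^{1-o(1)}$.

Our lower bounds concern nonadaptive measurements only. Adaptive randomized measurements can do much better [15, 16].

Finally, Theorem 6.1 does not cover every subgaussian law allowed in [8]. For unbounded, non-Gaussian entries, our argument does not control the terms containing $\mu_1$ without a loss.
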